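# An Unconditional Fine-Grained Dichotomy for Bounded-Variable Recursive Queries

Claude

*Autonomous unpublished manuscript*

### Datalog, Local Consistency, and First-Order Spectra

**Abstract.** We determine the time needed to evaluate $k$-variable Datalog, up to an additive one in the exponent and without any hardness hypothesis. Let $m$ be the number of input tuples. If $k=2$ or the signature is unary, every stratified program can be evaluated in $O(m)$ time. For $k\ge3$ and any other relational signature, there is a negation-free program that can be evaluated in $O(m^{k-1})$ time, and no deterministic RAM algorithm improves on this by more than a polylogarithmic factor. With sufficiently many unary function symbols, the exponent is exactly $k$.

The proof gives a degree-by-degree Immerman–Vardi theorem. On ordered structures of arity at most $k$, Datalog with arithmetic, $k$ domain variables, and any number of variables of logarithmic range captures deterministic RAM time $n^k\log^{O(1)}n$.

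We give two further applications. For $k\ge4$, every deterministic $k$-consistency test needs time $(Nd)^{k-1}/\log^{O(1)}(Nd)$ on networks with $N$ variables and domain size $d$, against the known upper bound $O((Nd)^k)$. For every $k\ge3$, relational first-order sentences with $k+1$ variables have more spectra than those with $k$ variables.

## 1 Introduction

A fixed first-order query with $k$ variables (an $\mathsf{FO}^k$ query) can be evaluated on a database with $n$ elements in $O(n^k)$ time [23]. The same bound holds for a Datalog program with at most $k$ variables per rule: one lists all instances of the rules and runs unit propagation [8]. For example, transitive closure is defined by the three-variable program
$$T(x,y)\leftarrow E(x,y),\qquad T(x,y)\leftarrow E(x,z),\,T(z,y).$$
Such programs are the recursive form of the $k$-variable primitive positive queries.

Nakamura and Uezato [19] asked when the exponent $k$ can be lowered for first-order queries, with time measured in the number $m$ of tuples. They proved that it cannot be lowered for $k\ge4$ over any non-unary signature, assuming the Sparse MAX-3-SAT hypothesis. That hypothesis has since been refuted [2]. Lampis and Lu [17] then showed that every $\mathsf{FO}^k$ query, $k\ge3$, can be evaluated in $O(m^{k-\varepsilon_k})$ time for some $\varepsilon_k>0$.

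The lower bounds that remain rest on other hypotheses. For first-order queries this is hard to avoid, because $\mathrm P=\mathrm{PSPACE}$ would give one exponent for all of them.

Recursion makes the time hierarchy theorem available, but the standard simulations lose a constant factor in the exponent. The textbook encoding of a time-$T$ Turing machine uses $T^2$ facts [7]. Passing from a random-access machine (RAM) to a Turing machine squares the time as well.

**Main Question.** *For recursive $k$-variable queries, how much of the exponent $k$ can be proved necessary on a RAM, with no hypothesis?*

### 1.1 Our contribution

We prove that at least $k-1$ is necessary, apart from the linear-time cases. Let $\mathsf{DL}^k[\mathsf S]$ be the class of negation-free $k$-variable programs over a signature $\mathsf S$, and let $\mathsf{SDL}^k[\mathsf S]$ be its extension by stratified negation.

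**Theorem (Main Dichotomy; see Theorem 3).** *Fix $k\ge2$, a relational signature $\mathsf S$, and a class $\mathcal F$ between $\mathsf{DL}^k[\mathsf S]$ and $\mathsf{SDL}^k[\mathsf S]$.*

- *If $k=2$ or $\mathsf S$ is unary, each program in $\mathcal F$ can be evaluated in $O(m)$ time.*
- *Otherwise, some program in $\mathcal F$ can be evaluated in $O(m^{k-1})$ time but, for some constant $c$, not in deterministic $O(m^{k-1}/\log^c m)$ time.*

Four more results follow from the same construction.

- With sufficiently many unary function symbols, listing all rule instances is optimal among deterministic algorithms, up to logarithmic factors (Theorem 4).
- With arithmetic and variables of logarithmic range, the number of domain variables corresponds exactly to the degree of the running time (Theorem 5).
- For $k\ge4$, the classical $k$-consistency algorithm is optimal among deterministic algorithms up to one in the exponent. This holds even for a fixed domain size, or a fixed number of variables (Theorem 6).
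- The variable hierarchy of first-order spectra is strict at every level from three on (Theorem 7). This result also uses the algorithm of Lampis and Lu.

There are two main technical steps.

- We simulate a RAM, with polylogarithmic overhead, by one fixed *product program*. Its rules act on each argument separately, so an $r$-ary predicate over $n$ elements carries almost $n^r$ steps of computation.
- We reduce product programs of arity $k-1$ to the $k$-consistency test. The product $Nd$ of the resulting network is linear in the size of the structure.

### 1.2 Related work

**Simulating random access.** Heath, Kolesnikov and Ostrovsky [13] and Heath [12] showed that circuits with cycles simulate RAMs with polylogarithmic overhead. We use their plan: make every stored value be read at most once, then route memory requests online through a fixed network. Sections 4.1 and 4.2 give a self-contained version of it. What we add is a form regular enough to be one program, with no loss in the number of variables.

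**Lower bounds for recursion and consistency.** Adachi, Iwata and Kasai [1] derived $n^{\Omega(k)}$ lower bounds for pebble games from the time hierarchy theorem. Building on this, Berkholz [3] proved a lower bound for $k$-consistency on multitape Turing machines, with exponent about $k/12$ in the input size. In that measure our exponent is at least $(k-1)/2$, and it holds on RAMs.

Berkholz [4] also showed that constraint propagation can need $\Omega((Nd)^{k-1})$ rounds. Theorem 6 obtains this exponent for all deterministic algorithms. As with his switch gadgets, a step in our reduction can only be taken with all $k$ pebbles. Zhao et al. [24] proved conditional lower bounds for Datalog over semirings.

**Logics for time classes.** Least fixed-point logic captures polynomial time on ordered structures [14, 22], but the usual proof does not preserve the degree. Known characterizations of fixed-degree RAM time use recursively defined or existentially quantified functions, whose values serve as pointers [9, 10, 11]. In Theorem 5 only relations are defined recursively.

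**Spectra.** Kopczyński and Tan [16] proved that the variable hierarchy of spectra is infinite, by separating $k$ from $2k+2$ variables.

### 1.3 Organization

Section 2 gives definitions and Section 3 states the results. Section 4 proves the lower bounds for Datalog. Section 5 proves the upper bounds and the capturing theorem. Section 6 treats $k$-consistency. Section 7 treats spectra and lists open problems.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms have base 2. A relational structure is given by the size $n$ of its universe and the list of its tuples. We write $m$ for the number of tuples, or $1$ if there are none. Programs are fixed, and hidden constants may depend on them.

**Programs.** A program is a finite set of rules $H\leftarrow B_1,\dots,B_t$. The head $H$ is an atom over a *derived* predicate, and each $B_i$ is an atom over a derived or an input predicate. Variables range over the universe. A ground atom, or *fact*, is *derivable* if it lies in the least model of the rules. The program *accepts* if some fact of its goal predicate is derivable.

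In $\mathsf{DL}^k[\mathsf S]$ each rule has at most $k$ distinct variables. The class $\mathsf{SDL}^k[\mathsf S]$ also allows equalities, inequalities and stratified negation, including negated input atoms. A $k$-variable program is *edge-guarded* if every rule with exactly $k$ variables has a positive input atom containing two distinct variables. The program in the introduction is edge-guarded.

A *product program of width $r$* runs on a structure $M$ with unary predicates and unary functions. Its derived predicates are $r$-ary, and each rule $\rho$ has the form
$$P_\rho(x_1,\dots,x_r)\leftarrow\bigwedge_{i\in[r]}U_{\rho,i}(x_i),\ \ \bigwedge_{\chi}Q_{\rho,\chi}\bigl(f_{\rho,\chi,1}(x_1),\dots,f_{\rho,\chi,r}(x_r)\bigr).\tag{1}$$
Here the $U_{\rho,i}$ and $f_{\rho,\chi,i}$ belong to $M$. The index $\chi$ runs over a finite, possibly empty, set of derived atoms.

**Machine model.** We use the word RAM with the usual arithmetic and bitwise instructions. Words have $O(\log n)$ bits, with any constant factor. Algorithms are deterministic unless stated otherwise.

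**Proposition 1 (time hierarchy [5]).** *For every integer $r\ge1$, there is a language $H_r\subseteq\{0,1\}^*$ that can be decided in time $2^{rh}h^{O(1)}$ on inputs of length $h$, but not in time $O(2^{rh})$. Here words have $O(h)$ bits.*

Cook and Reckhow prove the hierarchy theorem for the logarithmic-cost RAM. That model and the word RAM simulate each other with a fixed polylogarithmic overhead, which gives the form above.

Two elements are *twins* if exchanging them is an automorphism.

**Proposition 2.** *Deleting elements from a class of twins, while keeping at least $k$ of them, does not change whether a program in $\mathsf{SDL}^k$ accepts.*

*Proof.* We show, by induction on strata and derivation height, that the derivable facts over the remaining elements are unchanged. Consider a rule instance whose head uses only remaining elements. It involves at most $k$ elements, so an automorphism fixing its head maps the whole instance into the remaining elements. This proves the inductive step. Likewise, any derivable goal fact can be mapped into the remaining elements. ∎

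Elements that occur in no tuple are twins. We may therefore assume $n=O(m)$, as in [19].

## 3 Dichotomy Theorem: Precise Statement and Technical Overview

**Theorem 3 (Dichotomy).** *Fix $k\ge2$, a relational signature $\mathsf S$, and a class $\mathcal F$ with $\mathsf{DL}^k[\mathsf S]\subseteq\mathcal F\subseteq\mathsf{SDL}^k[\mathsf S]$. Every program in $\mathcal F$ can be evaluated in $O(m^k)$ time, and every edge-guarded one in $O(m^{k-1})$ time.*

***Tractable cases.*** *If $k=2$ or all symbols of $\mathsf S$ are unary, every program in $\mathcal F$ can be evaluated in $O(m)$ time.*

***Hard cases.*** *Otherwise, there are an edge-guarded program $\Pi\in\mathsf{DL}^k[\mathsf S]$ and a constant $c$ such that no deterministic algorithm evaluates $\Pi$ in $O(m^{k-1}/\log^c m)$ time.*

With function symbols, given as tables, the two bounds meet.

**Theorem 4.** *Fix $k\ge2$. Every $k$-variable program over unary predicates and unary functions can be evaluated in $O(n^k)$ time. Over some finite signature of this kind, there are a product program of width $k$ and a constant $c$ such that no deterministic algorithm evaluates the program in $O(n^k/\log^c n)$ time.*

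| Programs | $k=2$ | $k\ge3$ |
|---|---|---|
| over unary relations | at most $1$ | at most $1$ |
| edge-guarded, over a non-unary relational signature | at most $1$ | $k-1$ |
| all, over a non-unary relational signature | at most $1$ | between $k-1$ and $k$ |
| over enough unary functions and predicates | $2$ | $k$ |

*Table 1. The worst-case deterministic exponent of $k$-variable programs.*

For the next theorem, structures have universe $\{0,\dots,n-1\}$ with $n\ge2$ and are given by adjacency arrays. An *arithmetic program* has *domain variables*, which range over the universe, and *index variables*, which range over $\{0,\dots,\lfloor\log n\rfloor\}$. Its atoms take integer terms as arguments. Terms are built from variables, integer constants and $n$ by
$$x+y,\quad x-y,\quad xy,\quad\lfloor x/y\rfloor,\quad\lfloor x/2^y\rfloor\ \ (y\ge0),\quad\lfloor\log x\rfloor,\quad2^{\lfloor\log x\rfloor},$$
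with value $0$ where undefined. Bodies may contain comparisons and negated input atoms.

**Theorem 5 (Capturing RAM time).** *Fix $k\ge1$ and a finite relational signature of arity at most $k$. A class of such structures is decidable in deterministic time $n^k\log^{O(1)}n$ if and only if it is defined by an arithmetic program with at most $k$ domain variables per rule.*

A *binary network* has $N$ variables, each with a domain of at most $d$ values, and constraints on pairs of variables. A partial assignment is *legal* if it violates no constraint. The network *passes the $k$-consistency test* if there is a nonempty family of legal assignments, each on at most $k$ variables, with two properties:

- it is closed under restriction;
- each member on fewer than $k$ variables extends, within the family, to any further variable.

Equivalently, Duplicator wins the existential $k$-pebble game [15]. The test can be carried out in $O((Nd)^k)$ time [6].

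**Theorem 6.** *For every $k\ge4$ there is a constant $c$ such that no deterministic algorithm decides the $k$-consistency test in time $O((Nd)^{k-1}/\log^c(Nd))$. This remains true under any one of the restrictions $d\le c$, $N\le c$, or $N=\Theta(d)$.*

The *spectrum* of a sentence is the set of sizes of its finite models. Let $\mathrm{Spec}_k$ be the class of spectra of $\mathsf{FO}^k$ sentences with equality, over arbitrary relational signatures.

**Theorem 7.** *$\mathrm{Spec}_k\subsetneq\mathrm{Spec}_{k+1}$ for every $k\ge3$.*

### 3.1 Technical overview of hardness results

The lower bounds follow the chain
$$\text{RAM}\leadsto\text{two-access machine}\leadsto\text{proper walk}\leadsto\text{product program of width }r\leadsto\mathsf{DL}^{r+1}.$$

A derived fact cannot be erased, and a rule of a product program cannot follow a computed pointer. We therefore let the state of the machine travel through a fixed network without ever visiting a node twice. The facts that it leaves behind serve as memory. Positions in the network are binary words, and moves only increment, decrement or rotate them. After a word is cut into $r$ blocks, these moves act on each block separately, up to finitely many cases.

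### 3.2 Technical overview of algorithmic bounds

The general upper bounds come from listing rule instances. For two variables, we list only the instances on pairs that occur in the input. All other pairs behave alike, and an element needs only one partner of each kind among them. This extends to recursion the separation of sparse and co-sparse relations used for $\mathsf{FO}^2$ in [19].

## 4 Hardness: Reducing RAM Computations to $\mathsf{DL}^k$

### 4.1 To two-access machines

A *two-access machine* is run with a parameter $w\ge2$, a *short input* $z$ of at most $w$ bits, and a *stream* $\mathrm{In}\colon\{0,\dots,2^w-1\}\to\{0,1\}$. Its state has $w^{O(1)}$ bits and is initially $(w,z)$. Its transitions are computable in time $w^{O(1)}$ on a Turing machine.

In step $t=0,1,\dots$, the machine sees $\mathrm{In}(t)$. It then either halts, accepting or rejecting, or accesses an address $a_t\in\{0,1\}^{w-1}$. The first access to an address stores a value of $w^{O(1)}$ bits. The second retrieves that value, and there is no third. The machine must halt before step $2^{w-1}$.

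**Lemma 8.** *A RAM with $O(w)$-bit words can be simulated by a two-access machine in $O(w)$ steps per instruction, as long as the total stays below $2^{w-1}$.*

*Proof.* Keep the registers in the state. Keep the memory in a binary trie of depth $O(w)$, in which a null pointer stands for an all-zero subtree. Each trie node is stored at its own address, and the state holds the address of the root.

To read or write a RAM cell, retrieve the existing nodes on its path and keep them in the state. Then store an updated copy of the whole path at fresh addresses, from the leaf upwards. After this, every node of the current trie has been stored and not yet retrieved. Hence no address is accessed three times. ∎

### 4.2 To proper walks

A *position* is a $w$-bit word. We also read it as an integer modulo $2^w$, most significant bit first. The five *moves* are the identity, $y\mapsto y\pm1$, and the rotations by one bit to the left and right. They are permutations, and the inverse of a move is a move. A *node* is a pair $(y,s)$ of a position and a nonnegative integer $s$, its *phase*.

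A *walk* starts at $(0,0)$ and carries a *token*. This is a string of length $w^{O(1)}$ over a fixed alphabet. It begins with one of the symbols $\mathsf{ask}$ and $\mathsf{go}$, which occur nowhere else in it. At a node $(y,s)$, a fixed polynomial-time procedure receives:

- the current token and the bit $\mathrm{In}(y)$;
- if the token begins with $\mathsf{ask}$, also the token with which the walk arrived at $(y-1,s+1)$.

The procedure accepts, rejects, or outputs a new token, a move $\mu$ and a phase $s'$. In the last case the walk continues at $(\mu(y),s')$. The walk is *proper* if it visits no node twice and asks only about nodes visited earlier.

**Lemma 9.** *Every two-access machine is simulated by a proper walk with $O(w^2)$ phases and initial token $\mathsf{go}\,1^w\#z$.*

*Proof.* Let $0\le q\le w-1$. The *$q$-rank* of step $t$ is the number of earlier steps whose address has the same first $q$ bits as $a_t$. Each address is used at most twice, so the $q$-rank is below $2^{w-q}$.

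Let $p_q(t)$ be the position consisting of the first $q$ bits of $a_t$, followed by the $q$-rank in $w-q$ bits. Then $p_0(t)=t$, and each map $p_q$ is injective. If the $q$-rank of $t$ is positive, then $p_q(t)-1=p_q(t')$ for the latest earlier step $t'$ with the same first $q$ address bits.

*Stations.* Reserve the phases $2q$ and $2q+1$ for *station $q$*. The token contains $t$ and the state of the machine. The simulation of step $t$ begins at $(t,0)$. There the procedure sees $\mathrm{In}(t)$ and either halts or computes $a_t$. The walk then passes through the stations $0,\dots,w-1$.

At station $q$ it visits $(p_q(t),2q)$ and then $(p_q(t),2q+1)$. At the first of these nodes it asks exactly when the $q$-rank is positive. It thus reads the token left by the step $t'$ above.

For $q<w-1$, the token at $(p_q(t),2q+1)$ contains two counters. They count the steps up to $t$ whose address starts with the first $q$ bits of $a_t$ followed by $0$, and by $1$. They are obtained by updating the counters of $t'$, or from zero if the rank is zero. The counters determine $p_{q+1}(t)$.

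At station $w-1$, the rank is $0$ for a store and $1$ for a retrieval. A storing token contains its value, so the retrieval obtains that value by asking.

*Between stations.* The walk travels from $p=p_q(t)$ to $p'=p_{q+1}(t)$ in $w$ rounds. In round $i$ it first sets the last bit of its position to the $i$-th least significant bit of $p'$, using the identity or $y\mapsto y\pm1$. It then rotates to the right. After round $i$ its position is
$$(\text{last } i\text{ bits of }p')\,(\text{first }w-i\text{ bits of }p).\tag{2}$$
The two nodes of this round get two phases reserved for the triple $(q,i,\text{bit }q+1\text{ of }a_t)$. After round $w$, an identity move enters station $q+1$.

We show that two steps $t<t'$ share no such node. This is the packing argument for butterfly networks [18]. Suppose they share a node of round $i$. Then their addresses agree in bit $q+1$. Since rotation is injective, their words (2) also agree.

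Each of the first $q$ address bits occurs at the same place in $p$ and in $p'$, so (2) determines it. Hence $a_t$ and $a_{t'}$ agree in their first $q+1$ bits. Counting the steps from $t$ to $t'-1$ with the common prefixes of lengths $q+1$ and $q$ gives
$$0<p_{q+1}(t')-p_{q+1}(t)\le p_q(t')-p_q(t)<2^i.$$
The last inequality holds because $p_q(t)$ and $p_q(t')$ share their first $w-i$ bits. But $p_{q+1}(t)$ and $p_{q+1}(t')$ share their last $i$ bits, so their difference is divisible by $2^i$. This is a contradiction.

*Returning.* Give each phase used so far a new mirror phase. After the last station, the walk retraces its route in the mirror phases; the token records this route. The mirror nodes are distinct because the original ones are. The walk ends this return at position $t$ and moves to $(t+1,0)$. ∎

### 4.3 To product programs

Implement the procedure of Lemma 9 by a one-tape Turing machine. Choose a constant $c_1$ so that $L=w^{c_1}$ exceeds, by at least two, the token length, the number of phases, and the time and space of this machine. Pad tokens to length $L$ with blanks $\square$.

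We write a configuration as a cyclic word of length $L$, with the state included in the scanned symbol. One step is then given by a local function $\delta$ of three adjacent symbols. A halting configuration repeats. We use the following conventions.

- Initially, cell $j$ holds $(\alpha,\beta,\iota)$. Here $\alpha$ is symbol $j$ of the current token, $\beta$ is symbol $j$ of the token asked for (or $\square$), and $\iota$ is the stream bit. The symbol $\mathsf{ask}$ or $\mathsf{go}$ in the first component marks the head in its initial state.
- Finally, the symbol $\gamma$ in cell $j$ encodes symbol $j$ of the new token, written $\mathrm{out}(\gamma)$. If the walk continues by the move $\mu$ to phase $s'$, then cell $s'$ carries the mark $\mu$. No other cell is marked.

In the rules below, $y$ is a position and $s,s',\tau,j\in\mathbb Z_L$. The atom $\mathrm{Init}_\alpha(j)$ says that symbol $j$ of the initial token is $\alpha$. The atom $\mathrm{In}_\iota(y)$ says that $\mathrm{In}(y)=\iota$. There is one rule for each choice of subscripts.

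$$
\begin{array}{lrcl}
\text{(R1)}&T_\alpha(y,s,j)&\leftarrow&y=0,\ s=0,\ \mathrm{Init}_\alpha(j)\\
\text{(R2)}&C_{(\alpha,\beta,\iota)}(y,s,\tau,j)&\leftarrow&\tau=0,\ \mathrm{In}_\iota(y),\ T_\alpha(y,s,j),\ T_{\mathsf{ask}}(y,s,0),\ T_\beta(y-1,s+1,j)\\
\text{(R3)}&C_{(\alpha,\square,\iota)}(y,s,\tau,j)&\leftarrow&\tau=0,\ \mathrm{In}_\iota(y),\ T_\alpha(y,s,j),\ T_{\mathsf{go}}(y,s,0)\\
\text{(R4)}&C_{\delta(\gamma_{-1},\gamma_0,\gamma_1)}(y,s,\tau,j)&\leftarrow&\tau\ne0,\ \bigwedge_{e\in\{-1,0,1\}}C_{\gamma_e}(y,s,\tau-1,j+e)\\
\text{(R5)}&O_{\mathrm{out}(\gamma),\mu}(y,s,s',j)&\leftarrow&C_\gamma(y,s,L-1,j),\ C_{\gamma'}(y,s,L-1,s')\quad(\gamma'\text{ marked }\mu)\\
\text{(R6)}&O_{\alpha,\mu}(y,s,s',j)&\leftarrow&O_{\alpha,\mu}(y,s+1,s',j)\\
\text{(R7)}&T_\alpha(y,s,j)&\leftarrow&O_{\alpha,\mu}(\mu^{-1}(y),0,s,j)\\
\text{(R8)}&G(y,s,\tau,j)&\leftarrow&C_\gamma(y,s,\tau,j)\quad(\gamma\text{ contains the accepting state})
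\end{array}
$$

Four more rules, (R9), derive $G(y,s,\tau,j)$ from the same atom with one argument increased by one.

**Lemma 10.** *If the walk accepts, then all $G$-facts are derivable. Otherwise none is.*

*Proof.* Let $I$ consist of the following facts.

- For each visited node $(y,s)$, the $T$-facts describing its token and the $C$-facts describing the computation there.
- Whenever the walk leaves a node at position $y$ by the move $\mu$ to phase $s'$, the facts $O_{\alpha,\mu}(y,s,s',j)$ describing the new token, for every $s$.
- All $G$-facts, if the walk accepts.

No node is visited twice, so $I$ describes at most one token and one computation at each node. Thus the body of an instance of (R2)–(R5) that holds in $I$ refers to a single computation, and its head is in $I$. The other rules preserve $I$ by its definition. So $I$ contains the least model.

Conversely, the facts of $I$ are derived in the order of the walk. Rule (R1) gives the first token. Given the token at a node, (R2) or (R3) gives the initial configuration, since a token that is asked for was derived earlier. Rule (R4) gives the computation, and (R5)–(R7) give the next token. On acceptance, (R8) and (R9) give all $G$-facts. ∎

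**Lemma 11.** *Fix $r\ge1$ and let $w=r\ell$. Rules (R1)–(R9) can be rewritten as a fixed product program of width $r$ over a structure $M$ with universe $\mathbb Z_{2^\ell}\times\mathbb Z_L^3$, so that Lemma 10 still holds. The stream is read through two $r$-ary input predicates, which occur like the atoms $Q_{\rho,\chi}$ in (1). The structure $M$ is computable from $w$ and $z$ in time $|M|\,w^{O(1)}$.*

*Proof.* Give the predicates $T_\alpha$ a dummy argument, so that each derived predicate has three arguments in $\mathbb Z_L$. Cut $y$ into $r$ blocks of $\ell$ bits. Let $x_i$ hold the $i$-th block, and let $x_1$ also hold the three arguments in $\mathbb Z_L$. The $\mathbb Z_L$-components of $x_2,\dots,x_r$ are ignored.

In each rule, the $\mathbb Z_L$-arguments of the body are functions of those of the head. So they are functions of $x_1$, and the conditions on them are unary predicates of $x_1$. The condition $y=0$ is a conjunction of unary predicates.

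For each move, the positions split into boundedly many product sets on which the move acts blockwise. For $y\mapsto y\pm1$, split by the number of trailing blocks that are all ones, or all zeros. For a rotation, split by the $r$ bits that cross block boundaries. Replace each rule by one rule for each case.

Finally, a stream atom is applied to the elements obtained from $x_1,\dots,x_r$ by setting their $\mathbb Z_L$-components to zero. ∎

**Lemma 12.** *For every $r\ge2$, there are a product program $\Pi_r$ of width $r$ with goal $G$ and a constant $c_0$ with the following property. From $z\in\{0,1\}^h$, $h\ge2$, one can compute in time $2^hh^{O(1)}$ a structure $M_z$ with*
$$2^h\le|M_z|\le2^hh^{c_0}.$$
*All $G$-facts are derivable on $M_z$ if $z\in H_r$, and none is derivable otherwise.*

*Proof.* Apply Lemmas 8–11 to the algorithm for $H_r$ in Proposition 1, with short input $z$. Some $\ell=h+O(\log h)$ allows enough steps. Take the all-zero stream, so that the stream atoms can be removed. ∎

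*Proof of the lower bound in Theorem 4.* Take $r=k$ and $c=rc_0$. An algorithm with running time $O(n^r/\log^c n)$ evaluates $\Pi_r$ on $M_z$ in time $O(2^{rh})$. Since $r\ge2$, constructing $M_z$ fits in the same bound. This contradicts Proposition 1. ∎

### 4.4 To $\mathsf{DL}^k$ over one binary relation

*Proof of the hard cases of Theorem 3.* Let $r=k-1\ge2$. We encode $M_z$ by an acyclic directed graph $E$ with $\Theta(|M_z|)$ edges.

Start with the elements of $M_z$. For each function $f$ and element $a$, add two vertices $e_{f,a}$ and $e'_{f,a}$ and the edges
$$e_{f,a}\to a,\qquad e_{f,a}\to e'_{f,a},\qquad e'_{f,a}\to f(a).$$
We call the following vertex sets *colors*: the universe of $M_z$, each of its unary predicates, each set $K_f=\{e_{f,a}:a\in M_z\}$, and the set $K'$ of all primed vertices. Number the colors $0,\dots,C-1$. Add a path $u_0\to u_1\to\dots\to u_{2C+3}$, and add edges from both $u_{2j}$ and $u_{2j+1}$ to every vertex of color $j$.

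A path that leaves the vertices $u_j$ has length at most $2C+2$, so the added path is the unique longest one. Hence $u_j$ is the only vertex with an incoming path of length $j$ and an outgoing path of length $2C+3-j$. Color $j$ is the set of common out-neighbors of $u_{2j}$ and $u_{2j+1}$. All these sets are defined by negation-free two-variable rules.

To apply $f$ to one argument of an $r$-ary predicate $Q$, use the rules
$$
\begin{aligned}
Q'(\dots x\dots)&\leftarrow E(x,x'),\ Q(\dots x'\dots),\\
Q''(\dots x\dots)&\leftarrow E(x,x'),\ K'(x'),\ Q'(\dots x'\dots),\\
Q'''(\dots x\dots)&\leftarrow E(x',x),\ K_f(x'),\ Q''(\dots x'\dots).
\end{aligned}
$$
For $a\in M_z$, the fact $Q'''(\dots a\dots)$ is derivable exactly when $Q(\dots f(a)\dots)$ is. Each of these rules has $r+1=k$ variables and contains an edge.

Treating the arguments one at a time removes all function symbols from $\Pi_r$. We restrict the variables of its original rules to the color $M_z$; those rules have only $r$ variables. The result is an edge-guarded program in $\mathsf{DL}^k$ that accepts exactly when $z\in H_r$.

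For a symbol $R\in\mathsf S$ of arity at least two, represent $E(x,y)$ by $R(x,y,\dots,y)$. Since $m=\Theta(|M_z|)$, the lower bound follows as for Theorem 4. ∎

## 5 Evaluation via Grounding

### 5.1 The general upper bounds

A $k$-variable rule has at most $n^k$ instances. In an edge-guarded program, only $O(mn^{k-2}+n^{k-1})$ instances satisfy their guarding atoms, and these can be listed directly.

Radix sorting numbers the ground atoms and matches them with the input tuples, in time linear in the size of the list and the input. Each stratum is then a propositional Horn formula, whose least model is found in linear time [8]. This proves the general upper bounds in Theorems 3 and 4.

### 5.2 The linear-time cases

*Proof of the tractable cases of Theorem 3.* Over a unary signature, elements satisfying the same predicates of the program are twins. By Proposition 2, we can reduce the structure to constant size in $O(m)$ time.

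Now let $k=2$. We treat one stratum at a time. Call distinct elements $a,b$ *adjacent* if $\{a,b\}$ is the set of entries of an input tuple. There are $O(m)$ rule instances on single elements and adjacent pairs, and we run unit propagation on them. Whenever a new nullary fact appears, we add it and restart the stratum. This happens $O(1)$ times.

The *type* of $a$ records the predicates $P$ for which $P(a,\dots,a)$ is currently known. An element *reaches* a type $\alpha$ when its type agrees with $\alpha$ on the input and the earlier strata, and contains $\alpha$ on the current stratum.

Let $a\ne b$ be non-adjacent. No input fact has entry set $\{a,b\}$, and only rule instances on $\{a,b\}$ can derive a fact with this entry set. So the consequences of these instances depend only on the two types and the nullary facts. We precompute them for all pairs of types.

It remains to solve the following task for each ordered pair $(\alpha,\beta)$ of types. We must detect each element that has reached $\alpha$ and has a distinct, non-adjacent partner that has reached $\beta$. One partner is enough to obtain the precomputed facts about that element.

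Keep a list $B$ of the elements that have reached $\beta$, and a list $A$ of those that have reached $\alpha$ and still lack a partner.

- When $a$ reaches $\alpha$, mark $a$ and its neighbors, and scan $B$ until an unmarked element appears. If none does, add $a$ to $A$. This costs $O(1+\deg a)$.
- When $b$ reaches $\beta$, add it to $B$, mark $b$ and its neighbors, and scan $A$. Each unmarked element has found a partner and leaves $A$. This costs $O(1+\deg b)$ plus the number of elements removed.

Marks are cleared after each scan. There are $O(1)$ pairs of types, so the total time is $O(m)$. ∎

### 5.3 Capturing RAM time

*Proof of Theorem 5.* An arithmetic program with $k$ domain variables has $n^k\log^{O(1)}n$ rule instances, and its terms have values of $O(\log n)$ bits. So Section 5.1 evaluates it in time $n^k\log^{O(1)}n$.

Conversely, take an algorithm with this running time. Pad all relations to arity $k$ and concatenate their arrays. Let the short input be $n$ in binary. Let $\mathrm{In}(t)$ be bit $\lfloor t/g\rfloor$ of the concatenation, or $0$ beyond its end, where $g$ is a sufficiently large constant multiple of $\lfloor\log n\rfloor$.

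A two-access machine first copies these bits into the simulated memory. It spends exactly $g$ steps on each bit, filling idle steps with stores to fresh addresses. It then runs the algorithm. By Lemma 8 we can take $2^w=n^k\log^{O(1)}n$, and we can choose $2^w$, $w$ and $L$ to be values of closed terms.

In (R1)–(R9), replace $y$ by the term
$$x_1+nx_2+\dots+n^{k-1}x_k+n^kJ.$$
Here $x_1,\dots,x_k$ are domain variables. The number $J$ is written in base $\lfloor\log n\rfloor+1$, with a constant number of index variables as its digits. Add the condition $y<2^w$. Represent each variable over $\mathbb Z_L$ by index variables in the same way.

The five moves and arithmetic modulo $L$ are terms. The predicates $\mathrm{Init}_\alpha$ are defined by comparisons and by extracting bits of $n$. The predicates $\mathrm{In}_1$ and $\mathrm{In}_0$ are defined by comparisons and by input atoms, or their negations, applied to the base-$n$ digits of $\lfloor y/g\rfloor$. Every rule has at most $k$ domain variables, and Lemma 10 gives correctness. ∎

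**Corollary 13.** *In the setting of Theorem 5, stratified negation of derived predicates can be eliminated from arithmetic programs with $k$ domain variables without adding a domain variable.*

*Proof.* A stratified program can still be evaluated in time $n^k\log^{O(1)}n$. ∎

## 6 Hardness of $k$-Consistency via Product Programs

In this section we prove Theorem 6. Let $r=k-1\ge3$, and take $\Pi_r$ and $M=M_z$ from Lemma 12. Write the universe of $M$ as a product $B\times A$, in any way. We construct a network with $N=\Theta(|B|)$ and $d=\Theta(|A|)$ that passes the test exactly when no $G$-fact is derivable.

### 6.1 The network

We first make two changes to the program.

1. Take three copies $P^0,P^1,P^2$ of each derived predicate, and let the rules for $P^j$ use the copies with superscript $j+1 \bmod 3$ in their bodies. Derivability is unchanged. The dependency graph of the predicates now has no cycle of length one or two. We write $G$ for $G^0$.
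2. Fix a set $M_0\subseteq M$ of $k$ elements. For each $\bar e\in M_0^r$, add the rule
$$\mathrm{Start}(\bar x)\leftarrow x_1=e_1,\ \dots,\ x_r=e_r,\ G(\bar x).$$
In the notation (1), the sets $U_{\rho,i}$ of these rules are singletons.

**Variables and values.** The variables are divided into $r$ *slots*. Slot $i$ contains a variable $s_i$, and a variable $v_{\rho,i,b}$ for each rule $\rho$ and each $b\in B$. A value is either *active* or an *excuse*. A variable with an active value *asserts* a predicate and an element.

- The values of $s_i$ are the elements $e\in M_0$. They are active, and $e$ asserts $(\mathrm{Start},e)$.
- The active values of $v_{\rho,i,b}$ are the pairs $(\chi,a)$, where $\chi$ indexes a derived body atom of $\rho$ and $(b,a)\in U_{\rho,i}$. Such a value asserts $(Q_{\rho,\chi},f_{\rho,\chi,i}(b,a))$. The excuses of $v_{\rho,i,b}$ are the numbers $j\in[r]$.

An active variable in slot $j$ *supports* $v_{\rho,i,b}$ in each of the following cases:

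- $j<i$, and the variable is $v_{\rho,j,b'}$ for some $b'$;
- $j=i$, and it asserts $(P_\rho,e)$ with $e\in U_{\rho,i}\cap(\{b\}\times A)$;
- $j>i$, and it asserts $(P_\rho,e)$ with $e\in U_{\rho,j}$.

**Constraints.** Each of the following conditions concerns two variables.

- **(C1)** A variable with excuse $j$ is not supported by any variable in slot $j$.
- **(C2)** If $v_{\rho,i,b}$ has value $(\chi,a)$, then any supporter in slot $i$ asserts the element $(b,a)$.
- **(C3)** Active variables belonging to the same rule have the same $\chi$.

The idea is that a variable can be forced to be active only if all $r$ slots hold supporters. Together with the variable itself, this uses up all $k$ places in an assignment.

A *window for $v_{\rho,i,b}$* is a legal assignment with one variable in each slot, all supporting $v_{\rho,i,b}$. Let $e_1,\dots,e_r$ be the elements that it asserts. If $i=1$, its *fact* is $P_\rho(e_1,\dots,e_r)$. If $i>1$, its fact is
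$$Q_{\rho,\chi}\bigl(e_1,\dots,e_{i-1},f_{\rho,\chi,i}(e_i),\dots,f_{\rho,\chi,r}(e_r)\bigr),\tag{3}$$
where $\chi$ is the common index in the first $i-1$ slots.

The fact depends only on the assignment. Indeed, no head predicate occurs in its own body, so $i$ is the first slot that asserts the same predicate as slot $r$. If $i>1$, the variable in slot 1 determines $\rho$.

### 6.2 Correctness

**Lemma 14.** *If all $G$-facts are derivable, the network fails the test.*

*Proof.* Suppose that a family as in the test exists. Say that an assignment *represents* $P(e_1,\dots,e_r)$ if it has one variable in each slot $i$, asserting $(P,e_i)$. The family contains an assignment to $s_1,\dots,s_r$, and this represents a derivable $\mathrm{Start}$-fact.

Among the derivable facts represented in the family, choose $P(\bar e)$ of least derivation height. Let $\rho$ be the last rule of such a derivation, and write $e_i=(b_i,a_i)$.

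For $i=1,\dots,r$ in turn, extend the assignment within the family to $v_{\rho,i,b_i}$, and then drop the old variable of slot $i$. Before each extension, the assignment is a window for the new variable. So (C1) forces the new value to be active. This is already impossible if $\rho$ has no derived body atom. Otherwise, (C2) and (C3) force the value $(\chi,a_i)$, with the same $\chi$ for all $i$.

The final assignment represents body atom $\chi$ of the chosen rule instance. That fact has smaller derivation height, a contradiction. ∎

**Lemma 15.** *If no $G$-fact is derivable, the network passes the test.*

*Proof.* Let $\mathcal H$ consist of the legal assignments on at most $k$ variables that contain no window with a derivable fact. This family is nonempty and closed under restriction. Let $\eta\in\mathcal H$ assign at most $r$ variables, and let $v$ be a further variable.

*Case 1: $v=s_i$.* A value of $s_i$ can support only variables of the $\mathrm{Start}$-rules, whose sets $U_{\rho,i}$ are singletons. So each excuse in $\eta$ forbids at most one value, and one of the $k>r$ values satisfies (C1). It also satisfies (C2), again because $U_{\rho,i}$ is a singleton. Any new window has a $\mathrm{Start}$-fact or a $G$-fact, and no such fact is derivable.

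*Case 2: $v=v_{\rho,i,b}$, and $\eta$ has no supporter of $v$ in some slot $j$.* Give $v$ the excuse $j$. This is legal and creates no window.

*Case 3: $v=v_{\rho,i,b}$, and $\eta$ has a supporter in every slot.* Then $\eta$ is a window for $v$, so its fact is not derivable. Let it assert $e_1,\dots,e_r$, with $e_i=(b,a)$.

If $i>1$, let $\chi$ be the common index in its first $i-1$ slots. If $i=1$, then all unary conditions of $\rho$ hold on $\bar e$, while $P_\rho(\bar e)$ is not derivable. So some derived body atom of this instance is not derivable, and we let $\chi$ be its index. In both cases the fact (3) is not derivable. Give $v$ the value $(\chi,a)$.

No excuse is present, so (C1) holds. Condition (C3) holds by the choice of $\chi$, since the variables of $\eta$ in slots $i,\dots,r$ assert $P_\rho$ and so do not belong to $\rho$. Condition (C2) holds at $v$ by the choice of $a$. Moreover, $v$ does not support the old variable of slot $i$, since that would give a dependency cycle of length two. Hence the extension is legal.

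The only possible new window is obtained from $\eta$ by replacing the variable of slot $i$ with $v$. If $i<r$, it can only be a window for some $v_{\rho,i+1,b'}$. If $i=r$, all its slots assert $Q_{\rho,\chi}$. Either way its fact is (3). So the extension lies in $\mathcal H$. ∎

### 6.3 Combining the reductions

*Proof of Theorem 6.* By Lemmas 12, 14 and 15, the network passes the test exactly when $z\notin H_r$. We have $Nd=\Theta(|M_z|)$. The network can be written down in time $2^{2h}h^{O(1)}$, which is $O(2^{rh})$ because $r\ge3$. For $c\ge rc_0$, an algorithm as in the theorem would therefore decide $H_r$ in time $O(2^{rh})$.

For the first two restrictions, take $|A|=1$ or $|B|=1$ and enlarge $c$ if needed. For the third, let $|B|$ be a power of two within a factor two of $\sqrt{|M_z|}$. This power divides $|M_z|=2^\ell L^3$ for large $h$. ∎

## 7 Further Consequences and Open Problems

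### 7.1 The variable hierarchy of spectra

Let $\mathrm{NT}(a)$ be the class of sets of positive integers accepted by a nondeterministic RAM in time $O(n^a)$ on input $n$. For $1\le a<b$ we have $\mathrm{NT}(a)\subsetneq\mathrm{NT}(b)$. This follows from the nondeterministic time hierarchy theorem [21], because nondeterministic RAMs and Turing machines agree up to polylogarithmic factors [11]. We also use the following algorithm.

**Proposition 16 (Lampis and Lu [17, Theorem 1], using [2]).** *For every $k\ge3$ there is $\varepsilon_k>0$ such that each fixed $\mathsf{FO}^k$ sentence over relations of arity at most $k-1$ can be evaluated in $O(n^{k-\varepsilon_k})$ time.*

**Lemma 17.** *For every $k\ge3$, there is $\varepsilon\in(0,1)$ with $\mathrm{Spec}_k\subseteq\mathrm{NT}(k-\varepsilon)$.*

*Proof.* Naming subformulas by new relation symbols preserves the spectrum and gives Scott's normal form [20]:
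$$\forall x_1\dots x_k\,\varphi\ \wedge\ \bigwedge_j\forall x_1\dots x_{k-1}\exists x_k\,\psi_j,$$
where $\varphi$ and the $\psi_j$ are quantifier-free.

Call a ground atom *narrow* if it has fewer than $k$ distinct entries, and *wide* if it has exactly $k$. No other atoms matter. Guess the $O(n^{k-1})$ narrow atoms and a witness for every existential requirement. For each $k$-element set formed by a requirement and its witness, guess the wide atoms on that set.

Check each $\psi_j$ at its witnesses. Check $\varphi$ on all orderings of these sets, and on all tuples with a repeated entry. This takes $n^{k-1}\log^{O(1)}n$ time.

Different $k$-element sets have disjoint sets of wide atoms. So the guess extends to a model exactly when each $k$-element set admits values for its wide atoms that satisfy $\varphi$ in all its orderings. A disjunction over these finitely many values expresses this as a fixed universal $\mathsf{FO}^k$ sentence about the narrow atoms. Store those atoms as relations of arity at most $k-1$, one for each symbol and pattern of repeated arguments, and apply Proposition 16. ∎

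**Lemma 18.** *Let $k\ge3$ and $0<\varepsilon<1$. Every set in $\mathrm{NT}(k-\varepsilon)$ differs in finitely many elements from a set in $\mathrm{Spec}_{k+1}$.*

*Proof.* Simulate the nondeterministic algorithm, with a clock, by a two-access machine that takes its guesses from the stream. The short input is $n-1$ in binary. Let this machine accept when the guesses do *not* lead to acceptance.

Put $\lambda=\lfloor\log(n-1)\rfloor$ and $\ell=\lambda-\lfloor\lambda/C\rfloor$, for a fixed integer $C>k/\varepsilon$. For large $n$, the parameter $w=k\ell$ allows enough steps. Also, the structure $M$ of Lemma 11, with $r=k$, has $2^\ell L^3<n$ elements. So $n$ belongs to the given set exactly when, for some stream, the rules have a model in which $G$ is empty. We express this condition with $k+1\ge4$ variables.

First require a linear order, with successor relation $S$. The graphs of addition, multiplication and $x\mapsto2^x$, restricted to the universe, are fixed by four-variable recursion axioms. For example,
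$$\mathrm{Mul}(x,y,z)\leftrightarrow(y=0\wedge z=0)\vee\exists u\,\bigl(S(u,y)\wedge\exists y\,(\mathrm{Mul}(x,u,y)\wedge\mathrm{Add}(y,x,z))\bigr).$$
Subtraction, integer division and the integer logarithm are then definable with four variables. If $F$ and $F'$ are graphs of unary functions and $\mathrm{Op}$ is the graph of a binary operation, their composition has the graph
$$\exists u\,\exists v\,\bigl(F(x,u)\wedge F'(x,v)\wedge\mathrm{Op}(u,v,z)\bigr).$$

Identify $M$ with an initial segment of the universe, using mixed-radix notation. Its predicates and functions only extract, compare, shift, increment, decrement and recombine digits, or read bits of $n-1$. All intermediate values can be kept below $n$. Hence they are all definable with four variables.

Represent $\mathrm{In}_1$ by an unconstrained $k$-ary relation and $\mathrm{In}_0$ by its complement. In each rule, apply the functions to one argument at a time, using auxiliary relations and one spare variable. The required sentence is the conjunction of the arithmetic axioms, the universally quantified rules restricted to $M$, and the statement that $G$ is empty. ∎

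*Proof of Theorem 7.* Take $\varepsilon$ from Lemma 17 and a set in $\mathrm{NT}(k-\varepsilon/2)\setminus\mathrm{NT}(k-\varepsilon)$. By Lemma 18, a finite modification of this set lies in $\mathrm{Spec}_{k+1}$. The modified set is still outside $\mathrm{NT}(k-\varepsilon)$, and hence outside $\mathrm{Spec}_k$. ∎

### 7.2 The last unit of the exponent

For unrestricted relational programs, and for $k$-consistency, our bounds leave a gap of one in the exponent. Our simulation uses the $k$-th variable only to follow an edge. An unrestricted rule can use it to compute a Boolean matrix product, or its higher-order analogue, of relations that are still growing.

**Question 1.** For $k\ge3$, is there $\varepsilon>0$ such that every relational program in $\mathsf{DL}^k$ can be evaluated in $O(m^{k-\varepsilon})$ time?

### 7.3 Randomized algorithms

Proposition 1 concerns deterministic algorithms, and so do our time lower bounds.

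**Question 2.** Do the lower bounds of Theorems 3, 4 and 6 hold for bounded-error randomized algorithms?
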